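# Smoothed polynomial complexity of simple bilevel programs with a low-dimensional nonconvex lower level program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs in which the leader chooses from a closed convex subset of $\mathbb R^n$ and the follower globally minimizes a nonconvex function over a fixed compact subset of $\mathbb R^m$. It suffices that the data be bounded together with their derivatives up to order three, so the leader's true objective may be discontinuous. The program is perturbed at random: small linear functions of the follower's variable are added to both objectives, and a small multiple of the leader's objective is added to the follower's. We show that, with any prescribed probability less than one, $O(\epsilon^{-4})$ iterations of a first order method find an approximate local solution of the perturbed program. At this decision the follower's response is unique, and no decision within a distance $r$ of order $\epsilon^3$ is better by more than $\epsilon r$. The iteration bound is independent of $n$. It is polynomial in $m$, in the bound on the data, and in the reciprocals of the perturbation size and the failure probability. For fixed $m$, the total number of function evaluations and projections is polynomial as well. No calmness, error bound or nondegeneracy condition is used. Without the perturbation, or with its linear terms alone, no finite bound exists. The exponential growth in $m$ of the number of evaluations is also unavoidable.

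**Key Words.** Bilevel program, nonconvex lower level program, smoothed analysis, calmness, entropy function, projected gradient algorithm, oracle complexity.

**2020 Mathematics Subject Classification.** 65K10, 68Q25, 90C26.

## 1 Introduction.

The subject of this paper is the problem

$$\text{(SBP)}\qquad \min\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x):=\operatorname*{argmin}_{z\in Y}f(x,z),$$

in which $X\subseteq\mathbb R^n$ is closed and convex, $Y\subseteq\mathbb R^m$ is compact, and $f(x,\cdot)$ need not be convex. It is called a *simple* bilevel program because $Y$ does not move with $x$. The leader's true objective is

$$\Phi(x):=\min\{F(x,y):y\in S(x)\}.$$

This function can jump when the follower switches between global minimizers, and Mirrlees [20] showed that its minimum can be attained at such a jump. His motivation was the moral hazard model, where $x$ is a contract and $y$ is an action. There $n$ is the number of outcomes and may be very large, while $m$ is small.

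Lin, Xu and Ye [19] asked for an iterative method that finds stationary points of such programs. They wrote the constraint as $f(x,y)-V(x)\le0$, where $V$ is the lower level value function, replaced $V$ by an integral entropy function, and applied a projected gradient method to a penalty function. Their accumulation points are stationary if the penalty parameters stay bounded. This can be expected under calmness, which already fails in Mirrlees' example [27]. In the absence of calmness they treat a relaxed constraint with a fixed tolerance, under a constraint qualification. Their approach was extended to nonsmooth data in [2].

Later work has proceeded in several directions. Complexity bounds for stationarity of $\Phi$ are available when the lower level satisfies a Polyak–Łojasiewicz inequality or an error bound [8, 9, 18]. The gradient methods of [5] require every $f(x,\cdot)$ to be a Morse function, which is not a dense property, and they concern local lower level minimizers. The bounds in [1] concern KKT points of a Moreau envelope reformulation. The generic structure of the feasible set, and generic partial calmness of a combined reformulation, were established for $n=1$ [14, 16]. Global methods such as [21] need no such regularity, but they solve nonconvex problems in $(x,y)$ to global optimality. On the negative side, smooth bilevel programming is as hard as minimizing a general lower semicontinuous function [4]. Even for Lipschitz functions, approaching a nearly stationary point has no dimension-free polynomial bound [17].

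We show that these obstacles disappear under a small random perturbation, in the sense of the smoothed analysis of Spielman and Teng [24]. For $\theta=(a,b,t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, let $(\mathrm{SBP})_\theta$ be the program with objectives

$$F_\theta(x,y):=F(x,y)+a^Ty,\qquad f_\theta(x,y):=f(x,y)+tF(x,y)+b^Ty,\tag{1.1}$$

and let $\Phi_\theta$ be its true objective. The parameter $\theta$ is uniformly distributed on a small box around the origin and is handed to the algorithm. Our main result, Theorem 4.1, assumes only bounds on the data and their derivatives. With a prescribed probability, it finds in $O(\epsilon^{-4})$ iterations a point $x$ satisfying

$$\Phi_\theta(x)\le\Phi_\theta(x')+\epsilon r\qquad\text{for all }x'\in X\text{ with }\|x'-x\|\le r,\tag{1.2}$$

where $r$ is of order $\epsilon^3$. Both sides of (1.2) refer to exact global solutions of the lower level program. The response to $x$ is unique, so (1.2) also holds for the pessimistic version of the program. For fixed $m$, the number of function evaluations is polynomial and does not depend on $n$. To our knowledge, no bound of this kind was known for a general nonconvex lower level program.

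There are three companion results. If $Y$ is convex and is never a binding constraint, then for every $m$ polynomially many solves of slightly modified lower level programs give a version of (1.2) that is local in $(x,y)$ (Theorem 4.2). If $F$ is continuously differentiable and is left unperturbed, then for almost every small $(b,t)$ repeated runs almost surely have only stationary accumulation points (Theorem 4.3). Finally, two lower bounds show that the term $tF$ cannot be dropped and that exponentially many evaluations in $m$ are needed.

The difficulty is the following. Linearizing $f$ in $x$ over a step of length $r$ creates an error of order $r^2$. An error of this size in the follower's value can change the leader's value by order $r$ or more, whereas the step may gain only $\epsilon r$. However, the error made in comparing two responses $y$ and $z$ is only of order $r^2\|y-z\|$. We show that an error of this form is absorbed, in expectation, by a tiny random change of $\theta$ (Lemma 3.1). These changes preserve volume and do not depend on the iterates. They can therefore be generated backwards, so that the process ends at the given instance at a uniformly random time.

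Several ingredients are borrowed. Adding a multiple of $F$ to the follower's objective is a classical device [10, 22]. Genericity through finite-dimensional perturbations goes back to [25], and our use of $t$ resembles Struwe's monotonicity trick [26]. Exponentially distributed tilts and random walk perturbations appear in online learning [11, 15], and the random stopping index appears in [12]. Solving one convex problem for each action is the method of Grossman and Hart [13]. We solve these problems by entropy smoothing and projected gradient steps, as in [19].

Section 2 fixes the assumptions and the notion of solution. Section 3 analyzes the outer algorithm for an abstract step rule. Section 4 constructs the steps and proves the main results. Section 5 contains the lower bounds, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $\mathbb B$ is the closed unit ball, and $|Q|$ is the volume of a set $Q$. We write $\hat\partial$, $\hat N_C$ and $N_C$ for the Fréchet subdifferential, the Fréchet normal cone and the limiting normal cone [23].

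## 2 Preliminaries

The sets $X$ and $Y$ are nonempty. After rescaling $y$, we assume that $Y\subseteq\mathbb B$. Unless stated otherwise, $Y$ need not be convex.

**Assumption 2.1** *The functions $F$ and $f$ are differentiable in $x$. There is $L\ge1$ such that $|F|\le L$ on $X\times Y$ and, for $g\in\{F,f\}$ and all $y,z\in Y$:*

1. *$\|\nabla_xg(x,y)\|\le L$ and $|g(x,y)-g(x,z)|\le L\|y-z\|$ for all $x\in X$;*
2. *$\nabla_xg(\cdot,y)$ is Lipschitz on $X$ with constant $L$;*
3. *$\nabla_xg(\cdot,y)-\nabla_xg(\cdot,z)$ is Lipschitz on $X$ with constant $L\|y-z\|$.*

This holds if $F$, $f$ and their derivatives up to order three are bounded by $L$ on the convex hull of $X\times Y$.

**Example 2.1 (Moral hazard)** Suppose outcome $i\in\{1,\dots,n\}$ yields revenue $\pi_i\in[0,1]$ and has probability $P_i\ell_i(y)$, where $P$ is a fixed positive probability vector. For wages $w_i\in[0,1]$, put

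$$F=\sum_iP_i\ell_i(y)(w_i-\pi_i),\qquad f=c(y)-\sum_iP_i\ell_i(y)u(w_i).$$

In the variables $x_i=\sqrt{P_i}\,w_i$, the gradient $\nabla_xf$ has entries $-\sqrt{P_i}\,\ell_i(y)u'(w_i)$, and the Hessian in $x$ is diagonal with entries $-\ell_i(y)u''(w_i)$. Hence $L$ depends only on the $C^2$ norm of $u$, the Lipschitz constant of $c$, and a common bound on the likelihood ratios $\ell_i$ and their Lipschitz constants. It does not depend on the number of outcomes.

Fix perturbation sizes $\alpha,\sigma\in(0,1/(2\sqrt m)]$ and let

$$Q:=[-\alpha,\alpha]^m\times[-\sigma,\sigma]^m\times[-\sigma,\sigma].$$

For $\theta\in2Q$ we have $\|a\|,\|b\|,|t|\le1$. For such $\theta$, Assumption 2.1 gives $|F_\theta|\le2L$ and $\|\nabla_xf_\theta\|\le2L$. The functions $F_\theta$ and $f_\theta$ are then Lipschitz in $y$ with constants $2L$ and $3L$, and $f_\theta$ satisfies condition 3 with $2L$ in place of $L$.

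Let $S_\theta(x)$ be the set of minimizers of $f_\theta(x,\cdot)$ over $Y$. The feasible set

$$\Omega_\theta:=\{(x,y):x\in X,\ y\in S_\theta(x)\}$$

is closed. The function $\Phi_\theta$, extended by $+\infty$ outside $X$, is lower semicontinuous.

**Definition 2.1 (Approximate local solution)** *A point $(x,y)\in\Omega_\theta$ is an $(r,\epsilon)$-local solution of $(\mathrm{SBP})_\theta$ if*

$$F_\theta(x,y)\le F_\theta(x',y')+\epsilon r$$

*for all $(x',y')\in\Omega_\theta$ with $\|x'-x\|\le r$. It is a weak $(r,\epsilon)$-local solution if this holds for all $(x',y')\in\Omega_\theta$ with $\|(x',y')-(x,y)\|\le r$.*

Such points lie close to nearly stationary points.

**Proposition 2.1** *Let Assumption 2.1 hold.*

(1) *If $(x,y)$ is an $(r,\epsilon)$-local solution, then there is $x^*$ with $\|x^*-x\|\le r/2$ and $\operatorname{dist}(0,\hat\partial\Phi_\theta(x^*))\le4\epsilon$.*

(2) *If $F$ is continuously differentiable and $w=(x,y)$ is a weak $(r,\epsilon)$-local solution, then there is $w^*\in\Omega_\theta$ with $\|w^*-w\|\le r/2$ and $\operatorname{dist}(-\nabla F_\theta(w^*),\hat N_{\Omega_\theta}(w^*))\le4\epsilon$.*

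**Proof.** Let $\varphi$ be lower semicontinuous and finite at $u$, with $\varphi(u)\le\varphi+\epsilon r$ on $u+r\mathbb B$. Let $u^*$ minimize $\varphi+(4\epsilon/r)\|\cdot-u\|^2$ over this ball. Then $(4\epsilon/r)\|u^*-u\|^2\le\epsilon r$, so $\|u^*-u\|\le r/2$. Thus $u^*$ is interior to the ball, and $(8\epsilon/r)(u-u^*)\in\hat\partial\varphi(u^*)$. This vector has norm at most $4\epsilon$. For (1), take $\varphi=\Phi_\theta$. For (2), take the sum of $F_\theta$ and the indicator function of $\Omega_\theta$. ■

**Lemma 2.1** *For fixed $x$ and $t$, the set $S_\theta(x)$ is a singleton for almost every $b$.*

**Proof.** The concave function $b\mapsto\min_Yf_\theta(x,\cdot)$ is differentiable almost everywhere, and every element of $S_\theta(x)$ is a supergradient of it. ■

A *Laplace vector* is a random vector in $\mathbb R^m$ whose coordinates are independent with density $\phi(u)=\frac12e^{-|u|}$. Each coordinate has mean $0$ and variance $2$.

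**Lemma 2.2** *Let $g:\mathbb R^m\to[0,\infty)$ be convex and Lipschitz, and let $\zeta$ be a Laplace vector. Then*

$$\mathbb E\|\nabla g(\zeta)\|\le m\,\mathbb Eg(\zeta).$$

**Proof.** First let $m=1$. Choose $u_0\in[-\infty,\infty]$ such that $g'\le0$ to the left of $u_0$ and $g'\ge0$ to the right. Integration by parts on both sides gives

$$\int|g'|\phi=-2g(u_0)\phi(u_0)+\int_{-\infty}^{u_0}g\phi'-\int_{u_0}^\infty g\phi'\le\int g\phi,$$

because $g\ge0$ and $|\phi'|=\phi$. The boundary term is read as zero if $u_0$ is infinite. For general $m$, conditioning on all coordinates but one gives $\mathbb E|\partial_ig(\zeta)|\le\mathbb Eg(\zeta)$. Sum over $i$. ■

We also use two standard rates.

**Lemma 2.3** ([3, Theorem 10.21], [6, Theorem 3.2]) *Let $G$ be convex and let $C$ be a closed convex set with $u^0\in C\subseteq u^0+r\mathbb B$.*

(1) *If $\nabla G$ is Lipschitz with constant $\ell$, then $I$ projected gradient steps from $u^0$ with stepsize $1/\ell$ minimize $G$ over $C$ to within $\ell r^2/(2I)$.*

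(2) *If the subgradients used have norm at most $M$, then the average of $I$ projected subgradient iterates from $u^0$ with stepsize $r/(M\sqrt I)$ minimizes $G$ over $C$ to within $Mr/\sqrt I$.*

## 3 Random drift algorithm for $(\mathrm{SBP})_\theta$

Assumption 2.1 holds throughout this section. Given an accuracy $\epsilon\in(0,1)$ and a failure probability $p\in(0,1)$, set

$$N:=\left\lceil\frac{c_0L^6m^7}{\alpha^2\sigma^2p^5\epsilon^4}\right\rceil,\qquad c_0:=64\cdot210^4,\tag{3.1}$$

and

$$\tau:=\frac{\sigma}{mN},\qquad s:=\frac\alpha4\sqrt{\frac p{m^3N}},\qquad\beta:=\frac{\tau s}m,\qquad r:=\sqrt{\frac\beta{2L}},\qquad\eta:=\frac LN.\tag{3.2}$$

These constants have not been optimized. Since $r^4=\alpha^2\sigma^2p/(64L^2m^7N^3)$, the radius $r$ is of order $\epsilon^3$, and

$$Nr\ge\frac{210L}{\epsilon p},\qquad Lr^2=\frac\beta2\le\frac\eta4,\qquad r\le1,\qquad\beta\le1,\qquad N\ge\frac{720m}\sigma.\tag{3.3}$$

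We treat both notions of Definition 2.1 together. Let $U(x,y)$ denote either $(x+r\mathbb B)\times Y$ throughout, or the ball of radius $r$ around $(x,y)$ throughout. We call the second choice the *weak case*. For $(x,y)\in\Omega_\theta$, put

$$\mu_\theta(x,y):=\min\{F_\theta(x',y'):(x',y')\in\Omega_\theta\cap U(x,y)\}.$$

**Definition 3.1** *A step rule is a Borel map that assigns to each $\theta\in2Q$ and $(x,y)\in\Omega_\theta$ a point $(\hat x,\hat y)\in X\times Y$ such that*

$$F_\theta(\hat x,\hat y)\le\mu_\theta(x,y)+\eta,\tag{3.4}$$

$$f_\theta(\hat x,\hat y)\le f_\theta(\hat x,z)+\beta\|z-\hat y\|+\tau\eta\qquad\forall z\in Y.\tag{3.5}$$

The point $(\hat x,\hat y)$ need not be feasible. It is repaired by changing the parameter. For $\zeta\in\mathbb R^m$, define

$$T_\zeta(a,b,t):=\big(a+s\zeta,\ b+\tau(a+s\zeta),\ t+\tau\big).$$

This affine map preserves volume, and its inverse is $T_\zeta^{-1}(a,b,t)=(a-s\zeta,\,b-\tau a,\,t-\tau)$.

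**Algorithm 3.1** *The input is $\theta\in Q$. A starting point $x^0\in X$ is fixed independently of $\theta$.*

1. *Draw Laplace vectors $\zeta_1,\dots,\zeta_N$ and an index $K$ uniform on $\{0,\dots,N-1\}$, independently of each other and of $\theta$.*
2. *Set $\theta_K:=\theta$ and $\theta_{k-1}:=T_{\zeta_k}^{-1}\theta_k$ for $k=K,\dots,1$.*
3. *For $k=0,\dots,K-1$, let $y^k\in S_{\theta_k}(x^k)$. If $\theta_k\in2Q$, apply the step rule to $\theta_k$ and $(x^k,y^k)$, and set $x^{k+1}:=\hat x$. Otherwise set $x^{k+1}:=x^k$.*
4. *Return $x^K$.*

The points $y^k$, including $y^K$, are given by a fixed Borel selection. They need not be computed if the step rule does not use them.

The next lemma is the key to the analysis. After one random change of the parameter, the follower's exact response is, on average, almost as good for the leader as $\hat y$.

**Lemma 3.1** *Let $(\hat x,\hat y)\in X\times Y$ satisfy (3.5). Let $\zeta$ be a Laplace vector and $\theta^+:=T_\zeta\theta$. Then $S_{\theta^+}(\hat x)$ is almost surely a singleton $\{y^+\}$, and*

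$$\mathbb E\,F_{\theta^+}(\hat x,y^+)\le F_\theta(\hat x,\hat y)+\eta.$$

**Proof.** Uniqueness follows from Lemma 2.1. We omit the argument $\hat x$. By (1.1) and the definition of $T_\zeta$,

$$f_{\theta^+}=f_\theta+\tau F_{\theta^+}.\tag{3.6}$$

Define

$$g(\zeta):=\max_{z\in Y}\,[f_{\theta^+}(\hat y)-f_{\theta^+}(z)]\ge0.$$

The expression in brackets is affine in $\zeta$ with gradient $\tau s(\hat y-z)$. Hence $g$ is convex and Lipschitz, and $\nabla g(\zeta)=\tau s(\hat y-y^+)$ almost everywhere. Since $\tau s=m\beta$, Lemma 2.2 gives

$$\beta\,\mathbb E\|y^+-\hat y\|\le\mathbb Eg(\zeta).\tag{3.7}$$

On the other hand, (3.6) and (3.5) imply

$$\tau\,[F_{\theta^+}(y^+)-F_{\theta^+}(\hat y)]=f_\theta(\hat y)-f_\theta(y^+)-g(\zeta)\le\beta\|y^+-\hat y\|+\tau\eta-g(\zeta).$$

By (3.7), the expectation of the right side is at most $\tau\eta$. Finally, $\mathbb EF_{\theta^+}(\hat y)=F_\theta(\hat y)$ because $\mathbb E\zeta=0$. ■

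To apply the lemma we run the parameters forwards. For a fixed $\vartheta\in\mathbb R^{2m+1}$, the *forward process from $\vartheta$* is defined by $\theta_0:=\vartheta$ and $\theta_k:=T_{\zeta_k}\theta_{k-1}$ for $1\le k\le N$, with $(x^k,y^k)$ generated as in Step 3. Write $\theta_k=(a_k,b_k,t_k)$ and

$$v_k:=F_{\theta_k}(x^k,y^k),\qquad d_k:=v_k-\mu_{\theta_k}(x^k,y^k)\ge0.$$

These quantities are Borel functions of $(\vartheta,\zeta_1,\dots,\zeta_k)$, since $\mu$ is jointly lower semicontinuous. Let $\nu$ be the first index $k$ with $\theta_k\notin2Q$, or $N$ if there is none.

**Lemma 3.2** *For the forward process from any $\vartheta\in2Q$, we have $\mathbb E\sum_{k<\nu}d_k\le7L$.*

**Proof.** The event $\{k<\nu\}$ and the output of the step rule at iteration $k$ are determined by $\zeta_1,\dots,\zeta_k$. On this event, Lemma 3.1 and (3.4) give

$$\mathbb E[v_{k+1}\mid\zeta_1,\dots,\zeta_k]\le v_k-d_k+2\eta.$$

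Multiplying by the indicator of the event, taking expectations and summing, we obtain

$$\mathbb E\sum_{k<\nu}d_k\le v_0-\mathbb Ev_\nu+2N\eta.$$

We have $|v_k|\le L+\|a_k\|$ and $\|a_0\|\le1$. The increments of the stopped random walk $(a_k)$ are orthogonal, so $\mathbb E\|a_\nu-a_0\|^2\le2mNs^2\le1$. Thus $v_0\le L+1$ and $-\mathbb Ev_\nu\le L+2$. Since $N\eta=L\ge1$, the bound follows. ■

**Theorem 3.1** *Let Assumption 2.1 hold, let a step rule be given, and let $\theta$ be uniformly distributed on $Q$. Then $S_\theta(x^K)$ is almost surely the singleton $\{y^K\}$. With probability at least $1-p$ over $\theta$ and the draws in Step 1, the point $(x^K,y^K)$ is an $(r,\epsilon)$-local solution of $(\mathrm{SBP})_\theta$, or a weak one in the weak case.*

**Proof.** Fix $k$ and $\zeta=(\zeta_1,\dots,\zeta_N)$. In the forward process, the map $\vartheta\mapsto\theta_k$ is a volume preserving bijection. Algorithm 3.1 with input $\theta_k$ and $K=k$ reproduces this process up to index $k$. Hence, for every nonnegative Borel function $H$,

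$$\mathbb E\,H(\zeta,\theta,x^K,y^K)=\frac1{N|Q|}\sum_{k=0}^{N-1}\int\mathbb E_\zeta\big[\mathbf 1_{\{\theta_k\in Q\}}H(\zeta,\theta_k,x^k,y^k)\big]\,d\vartheta.\tag{3.8}$$

The left side refers to the algorithm and the right side to the forward process from $\vartheta$.

By Lemma 2.1, $S_{\theta_0}(x^0)$ is a singleton for almost every $\vartheta$. For $k\ge1$, condition on $\zeta_1,\dots,\zeta_{k-1}$. Then $x^k$ and $t_k$ are fixed while $b_k$ has a density, so $S_{\theta_k}(x^k)$ is almost surely a singleton. The first assertion now follows from (3.8).

Let $A$ be the event

$$\max_{1\le k\le N}\|s(\zeta_1+\dots+\zeta_k)\|_\infty\le\frac\alpha{2m}.$$

Kolmogorov's maximal inequality, applied to each coordinate, gives

$$\mathbb P(A^c)\le m\cdot2Ns^2\cdot\frac{4m^2}{\alpha^2}=\frac p2.$$

Suppose that $A$ occurs and that $\theta_k\in Q$ for some $k$. Then for all $j\le N$ we have $\|a_j-a_k\|_\infty\le\alpha/m$, and so $\|a_j\|_\infty\le2\alpha\le1$. Since $b_j-b_{j-1}=\tau a_j$ and $t_j-t_{j-1}=\tau$, both $\|b_j-b_k\|_\infty$ and $|t_j-t_k|$ are at most $N\tau=\sigma/m$. The whole parameter path therefore lies in

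$$Q^+:=(1+1/m)Q\subseteq2Q.$$

In particular, $\vartheta\in Q^+$ and $\nu=N$. Also $|Q^+|/|Q|=(1+1/m)^{2m+1}\le2e^2<15$.

Let $d:=F_\theta(x^K,y^K)-\mu_\theta(x^K,y^K)$. By (3.8), the nonnegativity of the $d_k$, and Lemma 3.2,

$$\mathbb E[\mathbf 1_A\,d]\le\frac1{N|Q|}\int_{Q^+}\mathbb E_\zeta\sum_{k<\nu}d_k\;d\vartheta\le\frac{105L}N.$$

Markov's inequality and (3.3) now give

$$\mathbb P(d>\epsilon r)\le\frac p2+\frac{105L}{N\epsilon r}\le p.\qquad■$$

## 4 Smoothing projected gradient steps for bilevel programs

It remains to compute a step. Put

$$\lambda:=\frac{10L}{\tau\eta}=\frac{10mN^2}\sigma,\qquad\delta:=\frac\eta{8\lambda},\qquad h:=\frac\delta{3L}=\frac\sigma{240mN^3}.$$

Let $Y_0$ be a maximal $h$-separated subset of $Y$, which we regard as given. Every point of $Y$ lies within $h$ of $Y_0$. A volume comparison and (3.3) show that the cardinality $J$ of $Y_0$ is at most $(3/h)^m\le N^{4m}$.

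Fix $\theta\in2Q$ and $x\in X$, and let $C:=X\cap(x+r\mathbb B)$. For $y,z\in Y_0$, define the affine functions

$$
\begin{aligned}
q_y(x')&:=F_\theta(x,y)+\nabla_xF(x,y)^T(x'-x),\\
\psi_{y,z}(x')&:=f_\theta(x,y)-f_\theta(x,z)+[\nabla_xf_\theta(x,y)-\nabla_xf_\theta(x,z)]^T(x'-x)-\tfrac\beta2\|y-z\|.
\end{aligned}
$$

With $\rho:=\ln(2J)/\delta$, consider the entropy penalty function

$$G_y(x'):=q_y(x')+\frac\lambda\rho\ln\sum_{z\in Y_0}\exp[\rho\,\psi_{y,z}(x')].$$

Its Hessian is $\lambda\rho$ times a covariance matrix of the vectors $\nabla\psi_{y,z}$, which have norm at most $4L$. Thus $G_y$ is convex, and its gradient is Lipschitz with constant $\ell:=16L^2\lambda\rho$.

**Algorithm 4.1**

1. *Evaluate $F$, $f$, $\nabla_xF$ and $\nabla_xf$ at $(x,y)$ for all $y\in Y_0$.*
2. *For each $y\in Y_0$, take $I:=\lceil2\ell r^2/\eta\rceil$ projected gradient steps for $G_y$ on $C$, starting from $x$ with stepsize $1/\ell$. Call the result $x_y$.*
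3. *Return a pair $(\hat x,\hat y)=(x_y,y)$ with the smallest value $G_y(x_y)$, breaking ties by a fixed order on $Y_0$.*

**Lemma 4.1** *Under Assumption 2.1, Algorithm 4.1 is a step rule for $U(x,y)=(x+r\mathbb B)\times Y$.*

**Proof.** The output is a Borel function of $(\theta,x)$. By Taylor's formula, Assumption 2.1 and (3.3), for $x'\in C$ we have

$$|q_y(x')-F_\theta(x',y)|\le\eta/8\tag{4.1}$$

and

$$f_\theta(x',y)-f_\theta(x',z)-\beta\|y-z\|\le\psi_{y,z}(x')\le f_\theta(x',y)-f_\theta(x',z).\tag{4.2}$$

Put $\Gamma_y:=\max_{z\in Y_0}\psi_{y,z}$. Then $\Gamma_y\ge\psi_{y,y}=0$, and the choice of $\rho$ gives

$$q_y+\lambda\Gamma_y\le G_y\le q_y+\lambda(\Gamma_y+\delta).\tag{4.3}$$

Let $(x^*,y^*)$ minimize $F_\theta$ over $\Omega_\theta\cap(C\times Y)$, with value $\mu$. Choose $y\in Y_0$ with $\|y-y^*\|\le h$. Since $y^*\in S_\theta(x^*)$, (4.2) implies $\Gamma_y(x^*)\le3Lh=\delta$. By (4.1) and (4.3),

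$$G_y(x^*)\le\mu+2Lh+\frac\eta8+2\lambda\delta\le\mu+\frac\eta2.$$

By Lemma 2.3(1), Step 2 minimizes each $G_y$ to within $\eta/4$. Hence $G_{\hat y}(\hat x)\le\mu+3\eta/4$. Using (4.1) and (4.3) again, we get

$$F_\theta(\hat x,\hat y)+\lambda\Gamma_{\hat y}(\hat x)\le\mu+\eta.\tag{4.4}$$

This proves (3.4). Since $|F_\theta|\le2L$ and $\eta\le L$, it also gives $\Gamma_{\hat y}(\hat x)\le5L/\lambda=\tau\eta/2$. By (4.2),

$$f_\theta(\hat x,\hat y)\le f_\theta(\hat x,z)+\beta\|z-\hat y\|+\tau\eta/2\qquad\forall z\in Y_0.$$

Moving $z$ by at most $h$ within $Y$ changes the right side by at most $(3L+\beta)h\le2\delta\le\tau\eta/2$. This proves (3.5). ■

We can now state the main result.

**Theorem 4.1** *Let $X\subseteq\mathbb R^n$ be closed and convex, let $Y\subseteq\mathbb B\subseteq\mathbb R^m$ be compact, and let Assumption 2.1 hold. Let $\alpha,\sigma\in(0,1/(2\sqrt m)]$ and $\epsilon,p\in(0,1)$, and let $\theta$ be uniformly distributed on $Q$. Define $N$ and $r$ by (3.1) and (3.2), so that*

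$$N=O\big(L^6m^7\alpha^{-2}\sigma^{-2}p^{-5}\epsilon^{-4}\big).$$

*Run Algorithm 3.1 with Algorithm 4.1 as its step rule. Then, with probability at least $1-p$ over $\theta$ and the draws of the algorithm, $S_\theta(x^K)$ is a singleton and*

$$\Phi_\theta(x^K)\le\Phi_\theta(x')+\epsilon r\qquad\text{for all }x'\in X\text{ with }\|x'-x^K\|\le r.$$

*The run queries at most $N$ values of the upper level variable. It uses at most $N^{4m+1}$ evaluations of $(F,f,\nabla_xF,\nabla_xf)$ and at most $N^{4m+10}$ projections onto intersections of $X$ with a ball. None of these bounds depends on $n$.*

**Proof.** The first assertion follows from Theorem 3.1 and Lemma 4.1. Algorithm 4.1 does not use $y^k$, so no lower level program has to be solved. Each of the at most $N$ steps uses $J\le N^{4m}$ evaluations and $JI$ projections. By (3.3),

$$\frac{2\ell r^2}\eta\le8L\lambda\rho\le\lambda\cdot\frac3h\cdot\ln(2J)\le N^3\cdot N^4\cdot N^2,$$

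so $I\le N^9$. ■

The pessimistic objective $\max\{F_\theta(x,y):y\in S_\theta(x)\}$ is at least $\Phi_\theta$ everywhere and equals $\Phi_\theta$ at $x^K$. Thus the conclusion holds for it as well. By Proposition 2.1, $x^K$ also lies within $r/2$ of a point where $\Phi_\theta$ has a Fréchet subgradient of norm at most $4\epsilon$.

The exponential dependence on $m$ comes only from the set $Y_0$. When the constraint $y\in Y$ is never binding, the enumeration can be replaced by calls to a lower level solver.

**Assumption 4.1** *The set $Y$ is convex. The functions $F$ and $f$ are $C^3$ near $X\times3\mathbb B$, and on this set they and their derivatives up to order three are bounded by $L\ge1$. For all $\theta\in2Q$ and $x\in X$, every point of $S_\theta(x)$ minimizes $f_\theta(x,\cdot)$ over $3\mathbb B$.*

This implies Assumption 2.1. A *lower level solve* returns, in a Borel measurable way, either a point of $S_\theta(x)$ or a global solution of

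$$\min_{z\in y+2\mathbb B}\ f_\theta(x,z)+\kappa\|z-y\|\tag{4.5}$$

for given $(x,y)\in X\times Y$ and $\kappa\in[0,\beta]$.

**Theorem 4.2** *In the setting of Theorem 4.1, let Assumption 4.1 hold. Then Algorithm 3.1 can be run with $O(N^9)$ lower level solves, evaluations of $(F,f,\nabla F,\nabla f)$, and projections onto intersections of $X\times Y$ with a ball, so that $(x^K,y^K)$ is a weak $(r,\epsilon)$-local solution of $(\mathrm{SBP})_\theta$ with probability at least $1-p$. This count is polynomial in $m$ and independent of $n$.*

**Proof.** We construct a step rule for the weak case. Let $\theta\in2Q$, $w=(x,y)\in\Omega_\theta$ and $C:=(X\times Y)\cap(w+r\mathbb B)$. For $u\in2\mathbb B$ and $w'=(x',y')\in C$, put

$$e_u(w'):=f_\theta(x',y')-f_\theta(x',y'+u),\qquad\psi_u(w'):=e_u(w')+\big(L\|w'-w\|^2-\tfrac\beta2\big)\|u\|.$$

The bound on the third derivatives gives $\|\nabla^2e_u\|\le2L\|u\|$, so $\psi_u$ is convex on $C$. On $C$ we also have

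$$e_u-\beta\|u\|\le\psi_u\le e_u,\qquad\|\nabla\psi_u\|\le8L.\tag{4.6}$$

The function $\Gamma:=\max_{u\in2\mathbb B}\psi_u$ is convex, and it is nonnegative because $\psi_0=0$. By Assumption 4.1 and (4.6), it vanishes on $\Omega_\theta\cap C$. A maximizing $u$, and hence a subgradient of $\Gamma$ at $w'$, is found by solving (4.5) at $w'$ with $\kappa=\beta/2-L\|w'-w\|^2\ge0$.

Let $q$ be the linearization of $F_\theta$ at $w$, so that $|q-F_\theta|\le\eta/8$ on $C$. The minimum of $q+\lambda\Gamma$ over $C$ is at most $\mu_\theta(w)+\eta/8$, and the subgradients just described give subgradients of $q+\lambda\Gamma$ of norm at most $10L\lambda$. By Lemma 2.3(2), a total of $\lceil(40L\lambda r/\eta)^2\rceil\le N^8$ iterations minimize it to within $\eta/4$. The resulting point $\hat w=(\hat x,\hat y)$ satisfies

$$F_\theta(\hat w)+\lambda\Gamma(\hat w)\le\mu_\theta(w)+\eta.$$

As after (4.4), this gives (3.4) and $\Gamma(\hat w)\le\tau\eta/2$. Taking $u=z-\hat y$ in (4.6) gives (3.5). Each outer iteration needs one further solve to find $y^k$. Theorem 3.1 completes the proof. ■

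Finally we return to the question of convergence raised in [19]. In the next theorem the upper level objective is not perturbed, and lower level solutions may be multiple, degenerate or on the boundary of $Y$.

**Theorem 4.3** *Let Assumption 2.1 hold, let $F$ be continuously differentiable near $X\times Y$, and fix $\sigma\in(0,1/(2\sqrt m)]$. Given $(b,t)\in[-\sigma,\sigma]^{m+1}$, let $\Omega$ be the feasible set of the bilevel program with lower level objective $f+tF+b^Ty$. For $j=1,2,\dots$, set $\alpha=\epsilon=p=2^{-j}\sigma$, draw $a^{(j)}$ uniformly from $[-\alpha,\alpha]^m$, and run the algorithm of Theorem 4.1 with input $(a^{(j)},b,t)$. Let $w^{(j)}$ be the output together with the follower's response.*

*Then for almost every $(b,t)$, with probability one, every accumulation point $w^*$ of $\{w^{(j)}\}$ satisfies*

$$w^*\in\Omega,\qquad0\in\nabla F(w^*)+N_\Omega(w^*).$$

**Proof.** Let $(b,t)$ be uniformly distributed. Run $j$ fails with probability at most $2^{-j}\sigma$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $(b,t)$ only finitely many runs fail, almost surely. The set $\Omega$ is closed and does not depend on $a^{(j)}$. For each successful run, Proposition 2.1(2) gives $\tilde w^{(j)}\in\Omega$, and these points satisfy

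$$\|\tilde w^{(j)}-w^{(j)}\|\to0,\qquad\operatorname{dist}\big(-\nabla F(\tilde w^{(j)}),\hat N_\Omega(\tilde w^{(j)})\big)\le(4+\sqrt m)\,2^{-j}\sigma.$$

The conclusion follows from the definition of the limiting normal cone. ■

## 5 Lower bounds

Call a point *acceptable* if it lies within $1/10$ of a point where $\Phi_\theta$ has a Fréchet subgradient of norm at most $1/2$. By Proposition 2.1, the upper level part of any $(r,\epsilon)$-local solution with $r\le1/5$ and $\epsilon\le1/8$ is acceptable. The algorithms in this section may be randomized and know $\theta$.

We first show that nothing like Theorem 4.1 holds when $t=0$. This includes the unperturbed program.

**Proposition 5.1** *There are an absolute constant $L$ and a compact convex set $X\subseteq\mathbb R^3$ such that the following holds with $Y=[-1,1]$. Let $t=0$, and let $(a,b)\in[-1,1]^2$ be fixed or random. Suppose an algorithm queries at most $q<\infty$ points $x$, each time learning $F$, $f$ and all their derivatives on $\{x\}\times Y$. Then, on some $C^\infty$ instance satisfying Assumption 2.1, its output is acceptable with probability at most $1/4$.*

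**Proof.** Let $X:=\{x:0\le x_1\le1,\ |x_2|\le x_1,\ |x_3|\le1\}$ and $M:=4(q+1)$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes only at $0$ and equals $1$ outside $(-\frac12,\frac12)$. For integers $|j|\le M$, put

$$h_j(x):=\kappa\,e^{-1/x_1}\chi(Mx_2/x_1-j)\quad(x_1>0),\qquad h_j(x):=0\quad(x_1\le0).$$

These functions are smooth. Choose $\kappa>0$ so that they and their derivatives up to order three are bounded by $1$ on $X$. Instance $j$ is

$$F=y^2(x_1-x_3y)-(1-y^2)(x_1+3),\qquad f=x_3y+(y^2+h_j(x))(1-y^2).$$

It satisfies Assumption 2.1 with an absolute constant. With $\xi:=x_3+b$, there are three cases.

- If $\xi\ne0$, then $S_\theta(x)=\{-\operatorname{sign}\xi\}$ and $\Phi_\theta(x)=x_1+(x_3-a)\operatorname{sign}\xi$. Moving $x_3$ toward $-b$ decreases $\Phi_\theta$ at unit rate.
- If $\xi=0$ and $h_j(x)>0$, then $S_\theta(x)=\{-1,1\}$ and $\Phi_\theta(x)=x_1-|x_3-a|$. Moving $(x_1,x_2)$ toward the origin decreases $\Phi_\theta$ at rate at least $1/\sqrt2$.
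- If $\xi=0$ and $h_j(x)=0$, that is, $x_2=jx_1/M$, then $S_\theta(x)=\{-1,0,1\}$ and $\Phi_\theta(x)=-x_1-3$. If $x_1<1$, moving outward along this segment decreases $\Phi_\theta$ at rate at least $1/\sqrt2$.

A descent rate of $c$ forces every Fréchet subgradient to have norm at least $c$. Hence every acceptable point lies within $1/10$ of $(1,j/M,-b)$.

Fix $(a,b)$ and the random choices of the algorithm, and run it on the reference instance in which $\chi$ is replaced by $1$. Each query distinguishes at most one instance $j$ from the reference. So the output is the same on all but at most $q$ instances, and this output is acceptable for at most $M/5+1$ of them. The fraction of successful instances is at most

$$\frac{q+M/5+1}{2M+1}\le\frac14.$$

Averaging over $(a,b)$ and the random choices proves the claim. ■

The second bound is the usual hidden bump argument from global optimization. It shows that the exponent of the evaluation count in Theorem 4.1 must grow linearly with $m$.

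**Proposition 5.2** *There is an absolute constant $L$ with the following property. Let $X=[-1,1]$ and $Y=\mathbb B$, let $\theta$ be uniform on $Q$, and suppose that $\varrho:=(5\sigma\sqrt m)^{1/3}\le1/8$. Suppose an algorithm evaluates the data and their derivatives at no more than $q$ points $(x,y)$, and returns an acceptable point with probability at least $3/4$ on every $C^\infty$ instance satisfying Assumption 2.1. Then $q\ge\frac12(16\varrho)^{-m}$.*

**Proof.** Let $F(x,y):=x\,\omega(y_1)$, where $\omega:\mathbb R\to[-1,1]$ is smooth and equals $\pm1$ for $\pm y_1\ge1/4$. Let $e_1$ be the first coordinate vector. In each of the balls $\pm\frac12e_1+\frac18\mathbb B$, choose the same number $M\ge(16\varrho)^{-m}$ of points with mutual distances at least $2\varrho$. Choose a smooth function $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ that vanishes on $[1,\infty)$. For each chosen point $c$, consider the instance

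$$f(x,y):=-\varrho^3\varphi(\|y-c\|^2/\varrho^2).$$

These $2M$ instances satisfy Assumption 2.1 with an absolute constant.

Since $|tF+b^Ty|\le2\sigma\sqrt m<\varrho^3/2$, all lower level solutions lie in $c+\varrho\mathbb B$. On this ball $F=\pm x$, with the sign of $c_1$. Hence $S_\theta(x)$ does not depend on $x$, and $\Phi_\theta(x)=\pm x+\text{const}$. No point is acceptable for both signs.

Each evaluation distinguishes at most one instance from $f=0$. As in the previous proof, the average success probability is at most $(M+q)/(2M)$. Thus $q\ge M/2$. ■

## 6 Conclusions

After the random perturbation (1.1), a smooth simple bilevel program with a nonconvex lower level program can be solved to approximate local optimality in $O(\epsilon^{-4})$ iterations, without calmness or any substitute for it. The guarantee concerns the exact, possibly discontinuous, objective of the perturbed program. For a follower of fixed dimension, the number of evaluations and projections is polynomial and independent of the dimension of the leader's variable. For the unperturbed program no finite bound is possible.

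The constants and the degrees of the polynomials are large, and we make no claim about practical performance. We do not know whether the exponent $4$ can be lowered toward the exponent $2$ that is optimal for smooth single level problems [7]. Lower level feasible sets that depend on $x$ are not covered.
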